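# Stake-Driven Detection Augmented Learning: The Smoothed Regret of Non-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-stationary bandits in which an adversary chooses every change of the parameter, but not its exact starting point. Under a variation budget $V$, the minimax dynamic regret of linear bandits has order $V^{1/3}T^{2/3}$. We show that one random shift of the whole parameter path lowers it to $\sqrt T+V^{2/5}T^{3/5}$, up to logarithmic factors. The same rate is attainable in every smoothly parametrized problem that has a covering set, whatever the action set and even when rewards are not observed. With linear rewards and finitely many actions, the rate falls to $\sqrt{(1+V)T}$. One prior-free algorithm attains these bounds, with no separation between changes and no minimum change size. It follows the Detection Augmented Learning paradigm, but tests each scale of change at a frequency proportional to the regret at stake. The bounds follow from an oracle inequality that holds on every path, which also gives regret $\widetilde{\mathcal O}(\sqrt T+\delta^{2/3}T)$ under random-walk drift of radius $\delta$. Finally, we prove matching lower bounds for every curved action set and every constraint on the number of changes at each scale.

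## I. Introduction

A bandit learner that is deployed for a long time must follow an environment that moves. In round $t\le T$, the environment has a parameter $\theta_t\in\Theta$, where $\Theta$ is a compact subset of a normed space with diameter at most $2$. The agent chooses $A_t\in\mathcal A$, earns mean reward $f(\theta_t,A_t)$, and receives feedback that need not include the reward. Let $\pi(\theta)$ be an optimal action for $\theta$, and define the value and the gap by
$$h(\theta)=f(\theta,\pi(\theta)),\qquad g(\theta,a)=h(\theta)-f(\theta,a).$$
Rewards are scaled so that $g\le1$. The path $(\theta_t)$ may be random, but it is drawn before the interaction. The dynamic regret is
$$R_T=\mathbb E\sum_{t=1}^T g(\theta_t,A_t).$$

Rewards are *linear* if $f(\theta,a)=\langle\theta,a\rangle$ with $\theta,a\in\mathbb R^d$. This covers linear bandits (LBs), combinatorial semi-bandits and full-bandits (CSBs, CFBs), and graph-feedback bandits (GFBs). In generalized linear and self-concordant bandits (GLBs, SCBs), the regret is at most a constant times the linear gap, so we work with that gap. The same is true of contextual bandits (CBs) with finitely many contexts and arms, where $\theta$ is the table of mean rewards and actions are maps from contexts to arms. In kernelized bandits (KBs), $\theta$ is the reward function itself.

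We measure non-stationarity at all scales at once. A *move* is a pair of rounds $t<t'$, and its *size* is $\|\theta_{t'}-\theta_t\|$. Moves are *disjoint* if their intervals $[t,t')$ are disjoint. Let $M(r)$ be the largest number of disjoint moves of size at least $r$. A piecewise stationary path with $N_T$ changes has $M(r)\le N_T$. A path of total variation $V$ has $M(r)\le V/r$.

In the worst case, a variation budget costs $V^{1/3}T^{2/3}$, both with finitely many arms [4] and in LBs [5]. Prior-free algorithms attain this rate through randomly timed checks at many scales [6], [7], [9]. MASTER [8] proposes a black-box version of the idea, although its analysis has been challenged [2].

Detection Augmented Learning (DAL), due to Gerogiannis, Huang, Bose and Veeravalli [1], takes a simpler route. It periodically plays a small *covering set* of actions and restarts when their mean observations change. Its guarantee needs large, well-separated changes. Its experiments nevertheless show strong performance under drift, and further gains when the probes are chosen adaptively as in [3]. A regret analysis under drift and the weakening of the two assumptions are left open in [1]. This raises a basic question: how well can one learn from a covering set when the changes are arbitrary but the environment is not finely tuned against the learner?

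We answer it through smoothed analysis [19]. A random vector in $\mathbb R^d$ with density $p$ is *$\phi$-smooth*, for $\phi\ge1$, if
$$\int\sup_{x_i}p(x)\,dx_{-i}\le\phi\qquad\text{for every coordinate }i.$$
The uniform law on a cube of side $1/\phi$ is $\phi$-smooth, and the uniform law on the unit ball is $\mathcal O(\sqrt d)$-smooth. Adding an independent vector preserves smoothness. Our main example is
$$\theta_t=u_t+Z,\tag{1}$$
where the adversary chooses the whole path $(u_t)$ and the smooth shift $Z$ is drawn once, independently. Every increment remains adversarial. This differs from smoothed contextual bandits [24], where fresh noise in each round provides free exploration.

The closest earlier results concern special structures. For finitely many arms that drift at a known speed and have nearly uniform marginals, Slivkins and Upfal [13] and Slivkins [14] exploit the rarity of near-ties. Min and Russo [15] bound regret when the law of the path is known. When the gap is quadratic in the estimation error, forced exploration is known to be efficient, both in stationary LBs [16] and in pricing with a known quadratic variation budget [17]. Huang and Wang [18] use segmentations of a path to analyze passive learning under drift.

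Our tools also have precedents. We borrow randomly timed checks from [6], [7]. The stabilizing effect of a random linear perturbation is familiar from perturbed-leader algorithms [21]–[23], and we use the isolation argument of [20]. For ordinary multi-armed bandits, our finite-action rate can also be obtained by counting changes of the best arm and applying [10]–[12].

**Contributions.** We present Stake-Driven DAL (S-DAL), which needs no knowledge of the changes or of $\phi$. We prove an oracle inequality for it on every path (Theorem III.5). We deduce that its smoothed regret is
$$\widetilde{\mathcal O}\Big(\inf_{r>0}\Big\{\frac{1+\mathbb EM(r)}{r^2}+\phi r^2T\Big\}\Big)$$
across reward and feedback models (Theorem III.7), and that it adapts to finite action sets (Theorem III.10). For constant $\phi$, we show that this expression is the optimal smoothed regret of every curved LB under every constraint on $M(\cdot)$ (Theorem III.11). To our knowledge, neither this characterization nor the rate $V^{2/5}T^{3/5}$ was previously known for non-stationary bandits with general action sets.

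## II. The S-DAL Framework

S-DAL keeps one working parameter $x\in\Theta$. Its *stake* at scale $s$ is
$$S(x,s)=\sup\{g(y,\pi(x)):y\in\Theta,\ \|y-x\|\le s\}.$$
This is the largest regret per round that an error of size $s$ can cause. The algorithm also uses a routine $\mathcal E(s)$, which plays the covering set for $\lambda/s^2$ rounds and estimates the parameter to accuracy $s$. Put $s_j=2^{-j}$ and $J=\lceil\log_2T\rceil+4$.

---

**Algorithm 1: Stake-Driven Detection Augmented Learning (S-DAL)**

**Input:** routine $\mathcal E$ with constant $\lambda$, planner $\pi$, horizon $T$.
**Initialize:** any $x\in\Theta$; budget $B\leftarrow\lambda$; counter $k\leftarrow1$.

Repeat until round $T$:

1. Set $\alpha=\lambda k/B$. A depth $j\ge0$ is *permitted* if $s_j^2\ge\alpha$. For each permitted depth, set
$$p_j=\frac{k\,S(x,16s_j)}{JB}.$$
2. With probability $1-\sum_jp_j$, play $\pi(x)$ for one round.
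3. Otherwise, choosing depth $j$ with probability $p_j$, run a *probe*. For levels $i=0,\dots,j$, obtain $y\leftarrow\mathcal E(s_i)$. If $\|y-x\|>5s_i$, raise an *alarm*: set $x\leftarrow y$ and $k\leftarrow k+1$, and end the probe.
4. If $\lambda k>B$, or if more than $3JB$ rounds have been spent probing under the current budget, set $B\leftarrow2B$ and $k\leftarrow1$.

---

**Non-Stationarity Detector.** A probe compares $x$ with fresh estimates of increasing accuracy and stops at the first disagreement. Large errors are therefore found quickly. As in DAL, the test concerns the model and never uses the collected reward.

**Forced Exploration.** Probes start at random times, since a path could return to one value in every round of a fixed schedule. Their frequency grows with the number of alarms, as in DAL, and is also proportional to the stake. As a result, the expected regret accumulated before an error is caught is about $JB/k$, whatever its scale. No probe is aimed at a scale at which the decision cannot change.

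**Bandit Algorithm.** Between probes, S-DAL plays the action that is optimal for $x$. A planner thus replaces DAL's stationary learner.

## III. Theoretical Insights

All proofs are in the Appendix. We assume $T\ge2$. The notation $\widetilde{\mathcal O}$ hides powers of $\log T$ and constants of the model, such as $d$. It hides no dependence on $\phi$ or on the path. The Euclidean norm is $|\cdot|$, and it is the norm used when $\Theta\subset\mathbb R^d$.

### A. On Effective Detection

The feedback model enters only through the following property.

**Property III.1.** There are an integer $\lambda\ge1$ and a number $\kappa\ge1$ such that the following holds for every $s=s_j\ge(2T)^{-1/2}$. Started at any round $t$, the routine $\mathcal E(s)$ uses $\lambda/s^2$ rounds and returns $y\in\Theta$. Conditionally on the path and the past, with probability at least $1-T^{-2}$,
$$\|y-\theta_t\|\le s+\kappa\max_{t\le t'<t+\lambda/s^2}\|\theta_{t'}-\theta_t\|.$$

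**Proposition III.2.** *Let $\Theta\subset\mathbb R^d$, let $v_1,\dots,v_q$ span $\mathbb R^d$, and let the link $\mu$ have derivative between two positive constants on the relevant range. Suppose that, for each $i$, every pass through a finite covering set yields a measurement of $\mu(\langle\theta_t,v_i\rangle)$ with conditional probability at least $p_0>0$. Here $t$ is the round of the measurement, and its noise is conditionally centered and sub-Gaussian. Then Property III.1 holds with $\lambda=\mathcal O(\log T)$ and $\kappa=\mathcal O(1)$.*

The covering sets of [1] satisfy this hypothesis in LBs, GLBs, SCBs and CFBs whose actions span $\mathbb R^d$. They also satisfy it in CSBs, in GFBs, and in CBs whose context probabilities are bounded below. Further examples are directed feedback graphs in which every arm is observable, and tabular episodic MDPs under the reachability assumption of [2].

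**Proposition III.3.** *Let $\mathcal A=[-1,1]^d$. Let $\Theta$ consist of the functions $u+\langle z,\cdot\rangle$, where $u$ lies in a fixed ball of the squared-exponential RKHS and $z$ lies in a fixed ball of $\mathbb R^d$. Use the norm $\|\theta\|=\sup|\theta|+\operatorname{Lip}(\theta)$, and suppose rewards are observed with sub-Gaussian noise. Then Property III.1 holds with $\lambda$ and $\kappa$ polylogarithmic in $T$.*

### B. On Regret Along an Arbitrary Path

**Definition III.4.** For $\theta\in\Theta$, let
$$G(\theta,s)=\sup\{g(y,\pi(z)):y,z\in\Theta,\ \|y-\theta\|\le s,\ \|z-\theta\|\le s\},$$
$$\Gamma(\theta,r)=\sup_{s\ge r}\,(r/s)^2\,G(\theta,s).$$
A move $(t,t')$ of size $w$ is *consequential* if $G(\theta_t,120\kappa w)>0$. Let $N(r)$ be the largest number of disjoint consequential moves of size at least $r$. Clearly $N(r)\le M(r)$.

**Theorem III.5.** *Under Property III.1, on every deterministic path, S-DAL satisfies*
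$$R_T\le C\log^3T\ \inf_{0<r\le1/2}\left\{\frac{\lambda\big(1+N(r/(16\kappa))\big)}{r^2}+\sum_{t=1}^T\Gamma(\theta_t,r)\right\},$$
*where $C$ is an absolute constant.*

To interpret the bound, consider an oracle that is told whenever the parameter has moved by about $r$, and then estimates it again. It pays $\lambda/r^2$ per move and about $G(\theta_t,r)$ per round. S-DAL matches this cost, with $\Gamma$ in place of $G$, at the best $r$ for the realized path. It is told nothing about the moves, which may be arbitrarily small or close together.

### C. On Smoothed Environments

We call an environment *$\phi$-smoothed* in either of two cases.

- **Parametric case.** $\Theta\subset\mathbb R^d$, and each $\theta_t$ is $\phi$-smooth. Every $f(\cdot,a)$ extends to an $L_1$-Lipschitz function on $\mathbb R^d$ with $L_2$-Lipschitz gradient.
- **Functional case.** $\mathcal A\subseteq[-1,1]^d$ is compact, $f(\theta,a)=\theta(a)$, and the norm dominates the Lipschitz seminorm. The path is $\theta_t=u_t+\langle Z,\cdot\rangle$, with $Z$ independent of $(u_t)$ and $\phi$-smooth.

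The parametric case restricts only the marginal law of each $\theta_t$, so it is more general than (1). It assumes nothing about the dependence of $f$ on the action. It includes linear rewards on bounded action sets. It also includes the values of policies in a tabular episodic MDP, which are polynomials in the free parameters and can be extended by a smooth cutoff.

**Proposition III.6.** *In a $\phi$-smoothed environment, $\mathbb EG(\theta_t,s)\le36d^2L\phi s^2$ for all $t$ and $s>0$. Here $L=L_1+L_2$ in the parametric case and $L=1$ in the functional case.*

An error of size $s$ can cost order $s$ in the worst case, but it costs only order $s^2$ on average. No curvature of the action set is needed.

**Theorem III.7.** *Under Property III.1 with polylogarithmic $\lambda$ and $\kappa$, in every $\phi$-smoothed environment, S-DAL satisfies*
$$R_T=\widetilde{\mathcal O}\left(\inf_{r>0}\left\{\frac{1+\mathbb EM(r)}{r^2}+\phi r^2T\right\}\right).$$

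**Corollary III.8.** *Under the conditions of Theorem III.7, the following bounds hold simultaneously.*

1. *If the expected number of changes is $N_T$, then $R_T=\widetilde{\mathcal O}\big(\sqrt{\phi(N_T+1)T}\big)$.*
2. *If the expected total variation is $V$, then $R_T=\widetilde{\mathcal O}\big(\sqrt{\phi T}+V^{2/5}(\phi T)^{3/5}\big)$.*
3. *For $p>0$, let $V_p$ be the expected maximum, over families of disjoint moves, of the sum of the $p$th powers of their sizes. Then $R_T=\widetilde{\mathcal O}\big(\sqrt{\phi T}+V_p^{2/(p+4)}(\phi T)^{(p+2)/(p+4)}\big)$.*

These rates do not depend on the feedback model. For example, weakly observable graphs have worst-case regret of order $T^{2/3}$ without any change [25]. After smoothing, their regret is polynomially smaller than that even under a constant variation budget.

We next consider the projected random walk studied empirically in [1].

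**Corollary III.9.** *Let $\Theta$ be the unit ball of $\mathbb R^d$ with $d\ge2$, let $f$ be as in the parametric case, and assume the hypothesis of Proposition III.2. Let $\theta_1$ be uniform on $\Theta$ and $\theta_{t+1}=\operatorname{Proj}_\Theta(\theta_t+\zeta_{t+1})$, with independent steps uniform on the ball of radius $\delta$. Then, without knowing $\delta$, S-DAL satisfies $R_T=\widetilde{\mathcal O}(\sqrt T+\delta^{2/3}T)$.*

This covers LBs, GLBs and SCBs. The drift costs $\delta^{2/3}$ per round, which is the square of the $\delta^{1/3}$ that a variation budget gives.

With finitely many actions, most small moves occur far from any tie. They are not consequential, and the same algorithm does better.

**Theorem III.10.** *Suppose rewards are linear, $\mathcal A$ is finite, and the hypothesis of Proposition III.2 holds. Under model (1), with expected total variation $V$, S-DAL satisfies*
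$$R_T=\widetilde{\mathcal O}\big(\sqrt{\phi T}+\phi\sqrt{VT}\big).$$
*If $\mathcal A\subseteq\{0,1\}^d$ up to scaling, the hidden factor is polynomial in $d,\lambda,\kappa,\log T$ and does not otherwise depend on $|\mathcal A|$.*

**Table I.** Prior-free regret for constant $\phi$, up to logarithmic factors and an additive $\sqrt T$.

| Non-stationarity | Existing worst-case bound in LBs [9] | S-DAL, smoothed |
|---|---|---|
| $N_T$ changes | $\sqrt{N_TT}$ | $\sqrt{N_TT}$ |
| Variation $V$ | $V^{1/3}T^{2/3}$ | $V^{2/5}T^{3/5}$ |
| Variation $V$, fixed finite $\mathcal A$ | $V^{1/3}T^{2/3}$ | $\sqrt{VT}$ |
| Random walk of radius $\delta$ | $\delta^{1/3}T$ | $\delta^{2/3}T$ |

### D. On Order-Optimality

With linear rewards, $h$ is convex. By Alexandrov's theorem [27], it has a second-order Taylor expansion at almost every point. Call $\mathcal A$ *curved* if the Hessian in this expansion is nonzero on a set of positive measure. Balls and ellipsoids in dimension $d\ge2$ are curved.

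In parts (a) and (b) below, rewards are linear and observed with standard Gaussian noise. The set $\Theta$ is the unit ball, and $Z$ in (1) is uniform on the ball of radius $1/2$.

**Theorem III.11.** *The following bounds hold for every algorithm, even one that knows the constraint on the path.*

*(a) Let $\mathcal A$ be compact and curved. There is $c>0$, depending only on $\mathcal A$, such that for every $T$ and every nonincreasing $\nu:(0,\infty)\to[0,\infty)$, some deterministic path $(u_t)$ with $M(\cdot)\le\nu(\cdot)$ gives*
$$R_T\ge c\,\min\left\{T,\ \inf_{r>0}\left[\frac{1+\nu(r)}{r^2}+r^2T\right]\right\}.$$

*(b) Let $\mathcal A=\{e_1/2,e_2/2\}\subset\mathbb R^2$ and $1\le V\le T$. Some path $(u_t)$ of variation at most $V$ gives $R_T\ge c\sqrt{VT}$, with $c>0$ absolute.*

*(c) Let $\phi\ge1$ and $0<V\le T/(16\phi^4)$. There are a one-dimensional problem satisfying Proposition III.2, with constants independent of $\phi$, and a $\phi$-smoothed path of the form (1) with variation at most $V$, for which $R_T\ge cV^{2/5}(\phi T)^{3/5}$, with $c>0$ absolute.*

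By part (a), for constant $\phi$, Theorem III.7 is tight up to logarithmic factors for every curved LB and every bound on $M(\cdot)$. In particular, all three rates of Corollary III.8 are optimal. Part (b) matches Theorem III.10. Part (c) shows that the factor $\phi^{3/5}$ cannot be improved at this level of generality.

## IV. Summary and Outlook

One random shift of the parameter path changes the optimal regret of non-stationary linear bandits from $V^{1/3}T^{2/3}$ to $V^{2/5}T^{3/5}$. After this shift, a covering set, a change test and a planner attain the optimal rate without prior knowledge, separation or a minimum change size. The upper bounds extend to nonlinear rewards and indirect feedback. Probing in proportion to the stake also gives the faster optimal rate on finite action sets.

The results have limits. The path cannot react to the agent. Continuous Hölder bandits and Matérn kernels are not covered, since they cannot be estimated at the parametric rate. Without smoothing, Theorem III.5 gives only $\widetilde{\mathcal O}(T^{2/3}+V^{1/4}T^{3/4})$ for Lipschitz rewards, which is worse than the minimax rate under bandit feedback. We have not optimized the dependence on the dimension, addressed the cost of computing stakes, or run experiments. Attaining the smoothed and the worst-case rates together, around an arbitrary stationary learner, is a natural next step.

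## Appendix: Theoretical Results

### A. Proofs of Propositions III.2 and III.3

In both proofs, the routine cycles through a covering set of size $N_{\mathrm e}$ for $n=\lambda/s^2$ rounds. Let $w$ be the largest value of $\|\theta_{t'}-\theta_t\|$ over these rounds.

For Proposition III.2, take $\lambda$ to be a large multiple of $\log T$. By a Chernoff bound, with probability at least $1-T^{-2}/2$, every index $i$ is measured at least $n'=\lceil p_0n/(4N_{\mathrm e})\rceil$ times. Let $z_i$ be the average of its first $n'$ measurements. By the sub-Gaussian martingale inequality, except with further probability $T^{-2}/2$,
$$\max_i|z_i-\mu(\langle\theta_t,v_i\rangle)|\le C_1\big(w+\sqrt{\log T/n}\big).$$
Return the $y\in\Theta$ that minimizes $\max_i|z_i-\mu(\langle y,v_i\rangle)|$. The means under $y$ and $\theta_t$ then differ by at most twice the bound above. Since $\mu'$ is bounded below and the $v_i$ span $\mathbb R^d$, we get $|y-\theta_t|\le C_2(w+s\sqrt{\log T/\lambda})$. This proves the claim.

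For Proposition III.3, the functions in $\Theta$ extend to entire functions that are uniformly bounded on compact subsets of $\mathbb C^d$. Tensor Chebyshev interpolation therefore converges geometrically, together with its first derivatives [26]. Degree $\mathcal O(\log T)$ in each variable approximates every $\theta\in\Theta$ within $1/(10T)$ in $\|\cdot\|$.

Take the interpolation nodes as the covering set. By the logarithmic bound on the Lebesgue constant and Markov's inequality for polynomials, interpolation maps node values bounded by $1$ to a polynomial of norm at most $\Lambda=\operatorname{polylog}T$. With probability at least $1-T^{-2}$, the interpolant $P$ of the empirical means satisfies
$$\|P-\theta_t\|\le\frac1{10T}+\Lambda\Big(w+C_1\sqrt{N_{\mathrm e}\log T/n}\Big).$$
Return a point of $\Theta$ nearest to $P$, which at most doubles the error. A polylogarithmic $\lambda$ and $\kappa=2\Lambda$ suffice. ∎

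### B. Proof of Theorem III.5

We first show that probes catch large errors and that repeated alarms require consequential moves. We then show that the budget stops doubling, and charge the regret to the budgets.

Fix the path and $r\le1/2$. Write
$$N=N(r/(16\kappa)),\qquad Q=\frac{\lambda(N+1)}{r^2}+\sum_{t=1}^T\Gamma(\theta_t,r).$$
For the analysis, extend the path by $\theta_t=\theta_T$ for $t>T$, and let the last probe finish. A *phase* is a period with constant $B$. A *decision round* is a round $t\le T$ at which Step 1 is executed. A probe is *quiet* if it raises no alarm.

• *Basic facts.* A completed phase lasts at least $B$ rounds, because it contains $B/\lambda$ alarms or more than $3JB$ probing rounds. Hence $B/\lambda\le2T$ at every decision round. There are then at most $J$ permitted depths, and each has $s_j\ge(2T)^{-1/2}$. Since $\lambda k\le B$, depth $0$ is permitted and $\sum_jp_j\le1$.

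A probe uses at most $2\lambda/s_i^2$ rounds through level $i$, so it lasts at most $2B/k$ rounds. In a phase, each value of $k$ is used by at most one alarm, and $\sum_{k\le2T}1/k\le J$. Thus probes with alarms take at most $2JB$ rounds of a phase. All probes together take at most $3JB+2B\le4JB$ rounds.

Whenever a call to $\mathcal E$ violates its accuracy bound, replace its output by the true parameter at the start of the call. There are at most $T+J$ calls, so this changes $R_T$ by at most $T(T+J)T^{-2}=\mathcal O(1)$. We may therefore assume that the accuracy bound always holds.

Consider a probe started at round $t$. Suppose $\|\theta_{t'}-\theta_t\|\le w$ until the end of level $i$. By the triangle inequality, the output of that level satisfies
$$\|y-\theta_t\|\le s_i+3\kappa w.\tag{2}$$
We will also use the following consequence of the definitions:
$$S(x,s)\le G(\theta,s+\|\theta-x\|).\tag{3}$$

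• *Probes catch large errors.* Let $D=\lceil512\lambda/r^2\rceil$. Call round $t$ *turbulent* if there is a consequential move $(t,t')$ of size at least $r/(16\kappa)$ with $t'\le t+D$. Select the first turbulent round, then the first one at least $D$ rounds later, and so on. The corresponding moves are disjoint. Hence there are at most $ND\le513Q$ turbulent rounds.

**Claim 1.** *Let $t$ be a decision round that is not turbulent, with $e=\|\theta_t-x\|>r$. Define $i$ by $8s_i<e\le16s_i$. Any probe started at $t$ with depth $j\ge i$ and $p_j>0$ raises an alarm.*

By (3), $G(\theta_t,3e)\ge S(x,16s_j)>0$. Level $i$ ends within $2\lambda/s_i^2\le D$ rounds. A move from $t$ within this time of size greater than $e/(12\kappa)$ would be consequential, and would make $t$ turbulent. So (2) applies with $w=e/(12\kappa)$. If the probe reaches level $i$, then
$$\|y-x\|\ge e-s_i-e/4>5s_i,$$
and an alarm is raised. This proves Claim 1.

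• *Counting alarms.*

**Claim 2.** *A sequence of consecutive alarms, all raised at levels with $s_i\ge r$, has length at most $J(N+1)$.*

Let the probes raising these alarms start at $t_1<\dots<t_n$. Let $e_m$ be the error $\|\theta_{t_m}-x\|$ at the start of the $m$th probe, and let $\sigma_m\ge r$ be the accuracy of the level that raises its alarm. For $m<n$, put
$$w_m=\max_{t_m\le t\le t_{m+1}}\|\theta_t-\theta_{t_m}\|.$$
The alarm condition and (2) give
$$4\sigma_m<e_m+3\kappa w_m,\qquad e_{m+1}\le\sigma_m+4\kappa w_m\le e_m/4+5\kappa w_m.$$

Suppose first that $w_m>e_m/(20\kappa)$. Then $4\sigma_m<23\kappa w_m$, so $w_m>r/(6\kappa)$ and $e_m+16\sigma_m<112\kappa w_m$. The probe had positive probability, so $S(x,16\sigma_m)>0$. By (3), the move attaining $w_m$ is consequential. These moves are disjoint, so this case occurs at most $N$ times.

Otherwise, $e_{m+1}\le e_m/2$ and $e_m\ge\sigma_m\ge(2T)^{-1/2}$. Since $e_m\le2$, this case occurs at most $J-1$ times in a row. Therefore $n-1\le N+(N+1)(J-1)$, which proves Claim 2.

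• *The budget stops doubling.* Put $B_0=400JQ$, and condition on the start of a phase with $B\ge B_0$. Once $k\ge r^2B/\lambda$, every permitted level has $s_i\ge r$. By Claim 2, throughout the phase,
$$k\le r^2B/\lambda+1+J(N+1)\le2r^2B/\lambda.$$
Thus $\alpha\le2r^2\le1/2$. The phase can therefore end only if its quiet probes use more than $JB$ rounds.

We bound the expected duration of quiet probing started at a decision round $t$. If $t$ is turbulent, it is at most $\sum_jp_j\cdot2B/k\le2$.

If $t$ is not turbulent, Claim 1 shows that a probe of depth $j$ can be quiet only when $\|\theta_t-x\|\le\max(r,8s_j)$. In that case (3) gives
$$S(x,16s_j)\le G\big(\theta_t,24\max(r,s_j)\big)\le576\,\frac{\max(r,s_j)^2}{r^2}\,\Gamma(\theta_t,r).$$
Since $\alpha\le2\min(r,s_j)^2$, the contribution of this depth is at most
$$p_j\cdot\frac{2\lambda}{s_j^2}=\frac{2\alpha\,S(x,16s_j)}{Js_j^2}\le\frac{2304}{J}\,\Gamma(\theta_t,r).$$

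Summing over depths and rounds, the expected quiet probing time of the phase is at most $2ND+2304\sum_t\Gamma(\theta_t,r)\le2304Q$. By Markov's inequality, the phase ends with probability at most $2304Q/(JB)\le1/4$.

The budgets below $B_0$ sum to at most $2B_0$. The first budget that is at least $B_0$ is at most $2B_0$. Hence
$$\mathbb E\sum_{\text{phases}}B\le2B_0+2B_0\sum_{m\ge0}2^m4^{-m}=6B_0.\tag{4}$$

• *Charging the regret.* Probing rounds cost at most $4JB$ per phase. Turbulent rounds cost at most $513Q$ in total. At a decision round with $\|\theta_t-x\|\le r$, playing $\pi(x)$ costs at most $G(\theta_t,r)\le\Gamma(\theta_t,r)$.

Consider any other decision round. Let $i$ be as in Claim 1, and let $j$ be the smaller of $i$ and the largest permitted depth. Then $\|\theta_t-x\|\le16s_j$, so
$$g(\theta_t,\pi(x))\le S(x,16s_j)=\frac{JB}{k}\,p_j.$$
Record a charge of $JB/k$ if a probe of this depth $j$ starts in this round. The depth $j$ is determined by the path and the past. The expected regret from playing $\pi(x)$ in these rounds is therefore at most the expected total charge.

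Charged probes that raise alarms contribute at most $\sum_kJB/k\le J^2B$ per phase. By Claim 1, a charged quiet probe has the largest permitted depth. It lasts at least $\lambda/s_j^2>B/(4k)$ rounds, so its charge is at most $4J$ times its duration. Such probes contribute at most $16J^2B$ per phase.

Combining these bounds with (4),
$$R_T\le(4J+17J^2)\cdot6B_0+514Q+\mathcal O(1)=\mathcal O(J^3Q).$$
Since $r$ was arbitrary, the theorem follows. ∎

### C. Proof of Proposition III.6

In each case we find a convex function $F$ on $\mathbb R^d$, a smooth random point $X$ and a subgradient $b$ of $F$ at $X$ such that
$$G(\theta_t,s)\le2\max_{|v|\le3s}D_F(v),\qquad D_F(v):=F(X+v)-F(X)-\langle b,v\rangle\ge0.\tag{5}$$

In the parametric case, extend $h=\sup_af(\cdot,a)$ to $\mathbb R^d$. Take $X=\theta_t$ and $F=h+L_2|\cdot|^2/2$, which is a supremum of convex functions. Let $y,z\in\Theta$ be within $s$ of $X$, and let $a=\pi(z)$. The Lipschitz gradient gives
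$$f(y,a)+f(2z-y,a)\ge2h(z)-L_2|y-z|^2.$$
Hence
$$g(y,a)\le F(y)+F(2z-y)-2F(z)\le D_F(y-X)+D_F(2z-y-X),$$
which gives (5).

In the functional case, condition on $u_t$. Take $X=Z$, $F(z)=\max_a\{u_t(a)+\langle z,a\rangle\}$ and $b=\pi(\theta_t)$. Write $g(a)=g(\theta_t,a)$. Let $y,z\in\Theta$ be within $s$ of $\theta_t$, and put $a=\pi(z)$ and $a'=\pi(y)$. Since $z-\theta_t$ is $s$-Lipschitz, $g(a)\le s|a-b|$. Since $y-\theta_t$ is also $s$-Lipschitz,
$$g(y,a)\le g(a)-g(a')+s|a-a'|\le\big[3s|a-b|-g(a)\big]+\big[s|a'-b|-g(a')\big].$$
Now $D_F(v)=\max_a\{\langle v,a-b\rangle-g(a)\}$, so each bracket is at most $\max_{|v|\le3s}D_F(v)$. This gives (5).

Put $\rho=3\sqrt d\,s$. The ball of radius $3s$ lies in the convex hull of the points $\pm\rho e_i$. As $D_F$ is convex and nonnegative,
$$G(\theta_t,s)\le2\sum_{i=1}^d\Delta_iF(X),\qquad\Delta_iF(x):=F(x+\rho e_i)+F(x-\rho e_i)-2F(x)\ge0.$$

If $\psi$ is an $\ell$-Lipschitz function of one variable, the integral of its second difference over $[p,q]$ equals
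$$\int_0^\rho\big[\psi(q+v)-\psi(q+v-\rho)-\psi(p+v)+\psi(p+v-\rho)\big]\,dv\le2\ell\rho^2.$$
In the parametric case, a line meets $\Theta$ within an interval of length $2$, so the quadratic term adds at most $2L_2\rho^2$. In the functional case, $F$ is $1$-Lipschitz in each coordinate. In both cases, the integral of $\Delta_iF$ along any line in direction $e_i$, restricted to the support of $X$, is at most $2L\rho^2$.

By $\phi$-smoothness, $\mathbb E\Delta_iF(X)\le2L\phi\rho^2$. Summing over $i$ gives $36d^2L\phi s^2$. ∎

### D. Proofs of Theorem III.7 and Corollary III.8

The function $G(\theta,\cdot)$ is nondecreasing and at most $1$. Hence
$$\Gamma(\theta,r)\le r^2+\sum_{j\ge0:\,2^jr\le1}4^{-j}G(\theta,2^{j+1}r).$$
For $r\ge T^{-1/2}$, Proposition III.6 then gives
$$\mathbb E\Gamma(\theta_t,r)=\mathcal O(\phi r^2\log T).\tag{6}$$

If $T^{-1/2}\le r\le1/(32\kappa)$, condition on the path, apply Theorem III.5 at scale $16\kappa r$, and take expectations using $N\le M$ and (6). For every other $r$, the expression in Theorem III.7 is at least $T/(32\kappa)^2$, so the bound is trivial. This proves the theorem.

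For part 1 of the corollary, take $r=((N_T+1)/(\phi T))^{1/4}$. For part 3, use $\mathbb EM(r)\le V_p/r^p$ and take
$$r=\max\big\{(\phi T)^{-1/4},\ (V_p/(\phi T))^{1/(p+4)}\big\}.$$
Part 2 is the case $p=1$. ∎

### E. Proof of Corollary III.9

• *Counting moves.* For $w>0$, set $\tau_0=1$, and let $\tau_{i+1}$ be the first later round at distance at least $w/2$ from $\theta_{\tau_i}$. Call the intervals $[\tau_i,\tau_{i+1})$ the *$w$-pieces*. A move of size at least $w$ cannot start and end in the same piece. In a family of disjoint moves of size at least $w$, the starting rounds therefore lie in distinct completed pieces.

Consider the sum of $|\theta_{\tau_{i+1}}-\theta_{\tau_i}|^2$ over completed pieces, plus the squared displacement within the current piece. Projection is nonexpansive and the steps are centered, so this quantity grows by at most $\delta^2$ per round in expectation. Hence $\mathbb EM(w)\le4\delta^2T/w^2$.

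• *The walk stays nearly uniform.* We show that each $\theta_t$ can be coupled with a uniform $U\in\Theta$ so that $|\theta_t-U|\le4\delta$.

The chain is Feller on a compact set and commutes with rotations, so it has a rotation-invariant stationary law $\varpi$. Let $\chi$ be the law of a step. The signed measure $\varpi*\chi-\varpi$ vanishes on the open unit ball. It gives nonpositive mass to every centered closed ball of radius at least $1$.

Let $\Phi$ be the fundamental solution of the Laplacian, with the sign that makes it subharmonic. By the mean value property, $\chi*\Phi-\Phi$ is nonnegative and vanishes outside the ball of radius $\delta$. Normalize it to be the density of a vector $\xi$, independent of $\theta\sim\varpi$.

The density of $\theta+\xi$ is radial, and its distributional Laplacian is a positive multiple of $\varpi*\chi-\varpi$. By the divergence theorem, this density is constant on the unit ball and nonincreasing in the radius. It vanishes beyond radius $1+\delta$. Consequently,
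$$\big(\rho/(1+\delta)\big)^d\le\mathbb P(|\theta+\xi|\le\rho)\le\rho^d\qquad(0\le\rho\le1+\delta).$$

Coupling the radii by quantiles places $\theta+\xi$ within $\delta$ of a uniform point, so $\theta$ is within $2\delta$ of it. Now run the walk with the same steps from such a coupled pair. The two copies stay within $2\delta$ of each other. At time $t$, the stationary copy can again be coupled within $2\delta$ of a uniform point. This proves the claim.

• *Conclusion.* For $s\ge\delta$, we have $\mathbb EG(\theta_t,s)\le\mathbb EG(U,5s)=\mathcal O(s^2)$ by Proposition III.6. Thus (6) holds with constant $\phi$ when $r\ge\max(\delta,T^{-1/2})$. Theorem III.5 gives
$$R_T=\widetilde{\mathcal O}\big(r^{-2}+\delta^2Tr^{-4}+r^2T\big).$$
Take $r=\max(T^{-1/4},\delta^{1/3})$. If this exceeds $1/2$, the claimed bound is trivial. ∎

### F. Proof of Theorem III.10

We first show that every $\phi$-smooth $X$ satisfies
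$$\mathbb P\big(G(X,s)>0\big)\le C_{\mathcal A}\,\phi s.\tag{7}$$
If $G(X,s)>0$, then two distinct actions $a$ and $b$ are optimal at two points within $s$ of $X$. Hence $|\langle X,a-b\rangle|\le s|a-b|$. Choose a coordinate $i$ with $|a_i-b_i|\ge|a-b|/\sqrt d$. Given the other coordinates, this inequality confines $X_i$ to an interval of length at most $2\sqrt d\,s$. A union bound over pairs gives (7) with $C_{\mathcal A}=|\mathcal A|^2\sqrt d$.

If $\mathcal A\subseteq\{0,1\}^d$, we use the isolation argument [20]. The two actions differ in some coordinate $i$. The function
$$x\mapsto\max_{a:\,a_i=1}\langle x,a\rangle-\max_{a:\,a_i=0}\langle x,a\rangle$$
then has a zero within distance $s$ of $X$. It is $\sqrt d$-Lipschitz and equals $x_i$ minus a function of the other coordinates. A union bound over $i$ gives (7) with $C_{\mathcal A}=2d^{3/2}$.

Now condition on $(u_t)$, and let $V_u$ be its variation. For a dyadic $w$, the $w$-pieces of Appendix E do not depend on $Z$, and at most $2V_u/w$ of them are completed. Disjoint moves with sizes in $[w,2w)$ start in distinct completed pieces. Such a move starting in piece $i$ can be consequential only if $G(\theta_{\tau_i},241\kappa w)>0$.

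By (7), the expected number of completed pieces with this property is at most $482\kappa C_{\mathcal A}\phi V_u$. Summing over dyadic $w$ and averaging over $(u_t)$ gives $\mathbb EN(r/(16\kappa))=\widetilde{\mathcal O}(\phi V)$ for $r\ge T^{-1/2}$.

Theorem III.5 and (6) now give
$$R_T=\widetilde{\mathcal O}\big((1+\phi V)/r^2+\phi r^2T\big)$$
for $T^{-1/2}\le r\le1/2$. For other $r$, this bound is trivial. Take $r=((1+\phi V)/(\phi T))^{1/4}$. ∎

### G. Proof of Theorem III.11

In each part we draw $(u_t)$ at random, independently of $Z$ and independently across blocks of time. We bound the regret of each block conditionally on $Z$ and on the earlier blocks. Some realization of $(u_t)$ then has at least the average regret.

We use the Bretagnolle–Huber inequality, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ [28, Theorem 14.2]. Suppose two parameters satisfy $g(\theta_+,a)+g(\theta_-,a)\ge2\Delta$ for every action $a$. Let $R_\pm$ be the regrets of a policy over $n$ rounds under these parameters, and let $P_\pm$ be the laws of its observations. Applying the inequality to the events $\{g(\theta_+,A_t)\ge\Delta\}$ gives
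$$R_++R_-\ge\tfrac12\,n\Delta\,e^{-\mathrm{KL}(P_+,P_-)}.\tag{8}$$

• *Part (a): one block.* Let $x$ be a point at which
$$h(x+v)=h(x)+\langle a^*,v\rangle+\tfrac12v^\top Hv+o(|v|^2),\qquad H\ne0.$$
Here $a^*$ is the optimal action at $x$. By homogeneity of $h$, $Z$ is such a point with positive probability, and $Hx=0$.

For almost every such $x$, the form $H$ is nonzero on $(a^*)^\perp$. Indeed, if $h(x)=\langle a^*,x\rangle\ne0$, then $x$ and $(a^*)^\perp$ together span $\mathbb R^d$. On the level set $\{h=0\}$, the gradient $a^*$ vanishes almost everywhere, and then $(a^*)^\perp=\mathbb R^d$.

Since $h$ is Lipschitz, there is $\beta>0$ with $h(x+v)\le h(x)+\langle a^*,v\rangle+\beta|v|^2$ for all $v$. Using $\langle x+v,a\rangle\le h(x+v)$ and optimizing over $v$ gives $g(x,a)\ge|a-a^*|^2/(4\beta)$. If $|\theta-x|\le r$, then $g(\theta,a)\ge g(x,a)-r|a-a^*|$. It follows that
$$|a-a^*|^2\le8\beta\,g(\theta,a)+16\beta^2r^2.\tag{9}$$

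Consider $n\le3r^{-4}$ rounds with parameter $x+rW$, where $W$ is uniform on the unit ball. Write $W=W_\parallel+W_\perp$, where $W_\perp$ is the projection onto $(a^*)^\perp$. Condition on the unordered pair
$$\theta_\pm=x+r(W_\parallel\pm W_\perp),$$
whose two members are equally likely. For every action $a$,
$$g(\theta_+,a)+g(\theta_-,a)\ge h(\theta_+)+h(\theta_-)-2h(x+rW_\parallel)=r^2W_\perp^\top HW_\perp+o(r^2),$$
uniformly in $W$. So there are $\gamma>0$ and an event of positive probability, determined by the pair, on which this sum is at least $2\gamma r^2$ for all small $r$.

Because $W_\perp$ is orthogonal to $a^*$, inequality (9) gives
$$\mathrm{KL}(P_+,P_-)=2r^2\,\mathbb E_+\sum_t\langle A_t-a^*,W_\perp\rangle^2\le16\beta r^2R_++32\beta^2nr^4.$$
Either $R_+\ge nr^2$, or this divergence is at most $48\beta+96\beta^2$ and (8) applies. Thus the block has expected regret at least $c(x)nr^2$ for all $r\le r_0(x)$.

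Restrict $Z$ to a set of positive probability on which $c(x)$ and $r_0(x)$ are bounded below. This gives $c_0>0$ and $r_0\le1/4$ such that every such block with $r\le r_0$ costs at least $c_0nr^2$ after averaging over $Z$.

• *Part (a): the whole horizon.* Let
$$r_*=\sup\{r\in(0,1]:Tr^4\le1+\nu(r)\}\ge T^{-1/4}.$$
The minimum in the statement is at most $8r_*^2T$. If $r_*\le1/2$, this follows by evaluating at $2r_*$. Otherwise it follows from $T\le4r_*^2T$. By monotonicity, we also have $1+\nu(r_*/2)\ge Tr_*^4$.

Split the horizon into $b=\lfloor Tr_*^4\rfloor\ge1$ nearly equal blocks, each of length at most $3r_*^{-4}$. Put $r=r_0r_*$, and set $u_t=rW$ with a fresh $W$ in each block. Every move has size at most $r_*/2$, and there are at most $b-1\le\nu(r_*/2)$ changes. Hence $M(\cdot)\le\nu(\cdot)$. The expected regret is at least $c_0r_0^2r_*^2T$, which proves (a).

• *Part (b).* With constant probability, $1/8\le Z_1-Z_2\le1/4$. Condition on such a $Z$. Use $b=\lfloor V\rfloor$ blocks, each consisting of $n=\lfloor\sqrt{T/b}\rfloor$ windows of length $n$.

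With probability $1/2$, a block has $u_t=0$ throughout. Otherwise, $u_t=e_2/2$ in one uniformly chosen window and $u_t=0$ elsewhere. The total variation is at most $b$. When $u_t=0$, arm 2 has gap at least $1/16$. In a raised window, arm 1 has gap at least $1/8$.

Let $q_j$ be the probability that arm 2 is played in window $j$ when no window is raised. The probability is the same when window $j$ is raised, since the observations have the same law until the first such play. The regret of the block is therefore at least
$$\frac12\sum_{j=1}^n\frac{q_j}{16}+\frac1{2n}\sum_{j=1}^n(1-q_j)\frac n8\ge\frac n{32}.$$
Summing over blocks gives $c\sqrt{VT}$.

• *Part (c).* Let $\Theta=[-1,1]$. An ordinary action $a\in[-1,1]$ has reward $\frac14(\theta a-a^2/(2\phi))$ and gives no feedback. One further action has reward $-1/2$ and reveals $\theta$ with standard Gaussian noise. All gaps are at most $1$, and the revealing action has gap at least $1/2$. For $|\theta|\le1/\phi$, the gap of an ordinary action is $(a-\phi\theta)^2/(8\phi)$.

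Let $Z$ be uniform on $[-1/(2\phi),1/(2\phi)]$, and put $r=(V/(2\phi T))^{1/5}\le1/(2\phi)$. Use blocks of length $\lceil1/(\phi r^4)\rceil$, the last possibly shorter, with $u_t=\pm r$ and independent signs. The variation is at most $2\phi r^5T=V$.

In a block of length $n\le2/(\phi r^4)$, inequality (8) applies with $\Delta=\phi r^2/8$. Each revealing play contributes $2r^2$ to the divergence, so $\mathrm{KL}(P_+,P_-)\le4r^2R_+$. Either $R_+\ge n\phi r^2$, or the divergence is at most $8$. In both cases the block costs at least a constant times $n\phi r^2$. The total regret is therefore at least a constant times $\phi r^2T$, which has order $V^{2/5}(\phi T)^{3/5}$. ∎
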